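# A least favourable market for robust portfolio choice and the price of a wealth floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-period portfolio choice with $n$ risky assets and a riskless asset. The covariance matrix is known, the mean lies in an ellipsoid, and the support bounds the loss of the tangency portfolio. The supports covered include ellipsoids shaped by the covariance matrix and a single risky asset with limited liability. For these we construct one market, with independent periods, that is least favourable for every prudent investor. It shows that such support information cannot improve the semi-deviation rule of Pınar and Paç. It also gives the exact robust rule for lower partial moments of order $m\ge2$ when wealth must stay above a floor. For stationary data and a fixed funding ratio, we determine the optimal risk with a floor up to a constant factor for every order $m\ge0$. The decay exponent is a relative entropy, strictly smaller than the exponent of the Pınar–Paç rule.

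*MSC:* 91G10, 91B30, 90C47

*Keywords:* Portfolio choice; Lower partial moments; Distributional robustness; Least favourable distribution; Prudence; Wealth floor

## 1. Introduction

This paper asks how small the worst-case shortfall from a target can be made when one-period losses are known to be bounded, and how the answer changes if the investor must remain solvent.

Chen, He and Zhang [1] minimized worst-case lower partial moments over all return distributions with a given mean and covariance. Pınar and Paç [2] added a riskless asset and an ellipsoid of means, and found a closed-form dynamic rule for the squared semi-deviation. Their rule divides the risk by $1+h^2$ in each period, where $h$ is the worst-case Sharpe ratio. It does so by raising the stake after losses, so it can run up large debts. If returns are completely unrestricted, only the riskless portfolio guarantees solvency. A wealth floor therefore calls for support information. Such information has been used in single-period models; see [3–5]. With several periods the difficulty is that the floor destroys the quadratic form of the value function.

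We work under a support assumption, (S) below. It holds for covariance-shaped ellipsoids, and for lower limits on returns proportional to the risk premia when the tangency weights are positive. We prove three results.

* One market with independent periods is least favourable for all prudent losses, that is, those with convex marginal utility vanishing at infinity (Theorems 1 and 2). Prudence cannot be dropped (Proposition 2).
* The problem with lower partial moments of order $m\ge2$ has an explicit solution, with or without a floor (Theorem 3). For $m=2$ and no floor, it is the rule of [2], with the same risk.
* With a floor, stationary data and a fixed funding ratio $\omega\in(0,1)$, the optimal normalized risk over $T$ periods has order
$$T^{-1/2}\exp\big(-T\Lambda-\sigma\sqrt T\,\Phi^{-1}(\omega)\big)$$
for every $m\ge0$ (Theorem 4). Here $\Phi$ is the normal distribution function, and $\sigma$ and $\Lambda<\log(1+h^2)$ are explicit. This includes the shortfall probability and the expected shortfall, whose losses are not prudent.

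Several ingredients are classical. The extremal two-point law goes back at least to Bennett [6], and Bentkus [7] iterated it along martingales, without a control. Prudence is studied in [8], and its inheritance by value functions is familiar in consumption theory [9]. In a known complete market, shortfall is minimized by the martingale method [10,11]; see also [12]. The expression displayed above is Strassen's expansion [13] for testing between two known laws.

Schied [14] obtained least favourable measures independent of the utility function for dominated families in complete markets. Moment ambiguity sets are in general not dominated. Two-point worst cases also occur in robust optimal stopping [15]. For adaptive adversaries in hypothesis testing, the first-order exponent is given in [16], and recent work on betting with a deadline [17,18] analyses optimal play under a fixed distribution. To our knowledge, the dynamic saddle point and the constant-factor bound under moment ambiguity are new.

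Section 2 treats one period, Section 3 gives the multi-period rules, and Section 4 proves the long-horizon bound.

## 2. A least favourable distribution under bounded losses: single period

Let $\xi\in\mathbb R^n$ be the vector of gross returns, $R>0$ the riskless gross return, and $\mathbf e$ the vector of ones. Given $\Gamma\succ0$, $\epsilon\ge0$ and a closed set $S$, let $\mathcal P$ be the set of laws on $S$ with covariance $\Gamma$ and mean in
$$U=\{\bar\mu:\ \|\Gamma^{-1/2}(\bar\mu-\mu_{\rm nom})\|\le\sqrt\epsilon\}.$$
The model of [2] has $S=\mathbb R^n$. Put $\mu^*=\mu_{\rm nom}-R\mathbf e$ and $H=\mu^{*\top}\Gamma^{-1}\mu^*$. We assume $\epsilon<H$ throughout, and define
$$h=\sqrt H-\sqrt\epsilon,\qquad u=\Gamma^{-1}\mu^*/\sqrt H,\qquad Y=u^\top(\xi-R\mathbf e).$$
Thus $Y$ is the excess return of the tangency portfolio $u$. Under every law in $\mathcal P$ it has variance $1$ and mean at least $h$.

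For $b>0$ set
$$c=h+b,\qquad a=h+\frac1c,\qquad p=\frac1{1+c^2}.$$
Let $Y^*$ equal $-b$ with probability $p$, and $a$ otherwise. It has mean $h$ and variance $1$.

**Assumption (S).** There is $b>0$ such that $Y\ge-b$ on $S$ and, under some finitely supported $P^*\in\mathcal P$, the variable $Y$ has the law of $Y^*$.

**Proposition 1.** *Suppose that every point of $U$ is the mean of a law in $\mathcal P$. Then (S) holds in the following cases.*

1. *$S=\{\xi:\|\Gamma^{-1/2}(\xi-\mu_{\rm nom})\|\le\rho\}$ with $\rho>\sqrt H$. Here $b=\rho-\sqrt H$.*
2. *$S=\{\xi:\xi\ge R\mathbf e-\kappa\mu^*\}$ with $\kappa>0$, and all entries of $u$ are positive. Here $b=\kappa\sqrt H$.*

**Proof.** In both cases it is clear that $Y\ge-b$ on $S$.

In case 1, rotate $\Gamma^{-1/2}(\xi-\mu_{\rm nom})$ to a vector $\zeta$ with first coordinate $Y-\sqrt H$. A law in $\mathcal P$ with mean on the boundary of $U$ has $\mathbb E\|\zeta\|^2=n+\epsilon$, so $n+\epsilon\le\rho^2$. Give $Y$ the law of $Y^*$. Let the other coordinates of $\zeta$ be zero when $Y=-b$, and independent symmetric signs times $(1-p)^{-1/2}$ when $Y=a$.

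Then $\zeta$ has identity covariance and mean $(-\sqrt\epsilon,0,\dots,0)$, so $\mathbb E\|\zeta\|^2\le\rho^2$. Its norm equals $\rho$ on $\{Y=-b\}$ and is constant on $\{Y=a\}$. That constant is therefore at most $\rho$.

In case 2, put $\zeta=\xi-R\mathbf e+\kappa\mu^*\ge0$ and $N=u^\top\zeta=Y+b$. Take a law in $\mathcal P$ with mean $\mu_{\rm nom}-\sqrt\epsilon\,\Gamma u$. We may take it finitely supported, by Richter's theorem [19] that finitely many expectations can be matched by a finitely supported law on the same set. Since $\mu^*=\sqrt H\,\Gamma u$,
$$\mathbb E\zeta=c\,\Gamma u,\qquad \mathbb E[N\zeta]=(1+c^2)\Gamma u,\qquad \mathbb EN^2=1+c^2 .$$
Move each atom $\zeta\ne0$ to $(a+b)\zeta/N$, and multiply its mass by $N^2/(a+b)^2$. Since $a+b=(1+c^2)/c$, the new masses add up to $1-p$. Place mass $p$ at $0$.

The matrix $\mathbb E[\zeta\zeta^\top]$ is unchanged. So is the mean, which is now $\mathbb E[N\zeta]/(a+b)=c\,\Gamma u$. The new law thus lies in $\mathcal P$, and it gives $Y$ the law of $Y^*$. □

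If the nominal means are equal and exceed $R$, a suitable $\kappa$ in case 2 gives $S=\mathbb R^n_+$. In particular, case 2 covers one risky asset with limited liability.

Write $\mathbb E^*$ for expectation under $P^*$. The equality $\mathbb E^*Y=h$ forces the mean to be $R\mathbf e+h\Gamma u$, the unique minimizer of $u^\top\bar\mu$ on $U$. As $Y$ takes only two values, conditioning on $Y$ is the same as linear regression on $Y$. Hence
$$\mathbb E^*[\xi-R\mathbf e\mid Y]=Y\,\Gamma u. \tag{1}$$
Under $P^*$, the variable $z=1-h(Y-h)$ equals $z_-=1+hc$ when $Y=-b$, and $z_+=b/c$ when $Y=a$. It satisfies
$$\mathbb E^*z=1,\qquad \mathbb E^*[zY]=0,\qquad \mathbb E^*z^2=1+h^2. \tag{2}$$
Put $q=pz_-=a/(a+b)$, so that $1-q=(1-p)z_+$.

A *loss* is a lower semicontinuous, convex, nonincreasing function $f:\mathbb R\to(-\infty,\infty]$ that is not identically $\infty$. The interior of its domain is an interval $(F,\infty)$ with $F\ge-\infty$. We call $f$ *prudent* if it is nonconstant and differentiable on $(F,\infty)$, and $-f'$ is convex there and tends to $0$ at $+\infty$. (Nonconstant refers to $f$ on all of $\mathbb R$.)

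Examples are $(r-w)_+^m$ for $m\ge2$, and the negatives of the logarithmic, power and exponential utilities. Sums of prudent losses are prudent. Setting a prudent loss to $\infty$ below a floor also keeps it prudent.

Define the one-period value in the two-point market by
$$(\mathcal Bf)(w)=\inf_{\theta\in\mathbb R}\big\{p f(w-b\theta)+(1-p)f(w+a\theta)\big\}. \tag{3}$$

**Theorem 1.** *Assume (S) and let $f$ be prudent. Then $\mathcal Bf$ is prudent and has the same domain as $f$. For $w$ in this domain, (3) has a minimizer $\theta\ge0$, and any such minimizer satisfies*
$$\mathbb E_Pf(w+\theta Y)\ \le\ (\mathcal Bf)(w)\ \le\ \mathbb E^*f\big(w+x^\top(\xi-R\mathbf e)\big) \tag{4}$$
*for all $P\in\mathcal P$ and $x\in\mathbb R^n$.*

We need two lemmas.

**Lemma 1.** *A loss $f$ is prudent if and only if $f(w)+yw$ has a unique minimizer $I_f(y)$ for each $y>0$ and the function $I_f$ is convex.*

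**Proof.** Let $\varphi\ge0$ be minus the right derivative of $f$. Whenever the minimizer exists and is unique,
$$I_f(y)\le w\iff\varphi(w)\le y\qquad(w>F,\ y>0). \tag{5}$$

Let $f$ be prudent. Being convex with limit $0$, the function $\varphi$ is strictly decreasing where it is positive. It is unbounded if $F=-\infty$. So $f(w)+yw$ tends to $\infty$ as $|w|\to\infty$ and has exactly one minimizer. If $w_i>I_f(y_i)$ for $i=1,2$, then $\varphi(w_i)\le y_i$. Hence $\varphi(\bar w)\le\bar y$ for each convex combination $(\bar w,\bar y)$ of these pairs, and $I_f(\bar y)\le\bar w$. Letting $w_i\downarrow I_f(y_i)$ shows that $I_f$ is convex.

Conversely, if $I_f$ is convex, the same argument with $y_i\downarrow\varphi(w_i)$ shows that $\varphi$ is convex. It is then continuous, so $f$ is differentiable. By (5), $\varphi$ tends to $0$. Finally, $f$ is nonconstant because the minimizers exist. □

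**Lemma 2.** *Let $g$ be continuous, convex and nonincreasing on $[-b,\infty)$, with a concave derivative on $(-b,\infty)$. If $Y\ge-b$ has variance $1$ and mean at least $h$, then $\mathbb Eg(Y)\le\mathbb Eg(Y^*)$.*

**Proof.** For mean $h$ the argument is classical [6,7]. Let $\pi$ be the polynomial of degree at most two with $\pi(-b)=g(-b)$, $\pi(a)=g(a)$ and $\pi'(a)=g'(a)$. The convex function $\pi'-g'$ vanishes at $a$ and, by Rolle's theorem, at some $y_0\in(-b,a)$. It is therefore nonpositive on $[y_0,a]$ and nonnegative elsewhere. Thus $\pi\ge g$ on $[-b,\infty)$, and
$$\mathbb Eg(Y)\le\mathbb E\pi(Y)=\mathbb E\pi(Y^*)=\mathbb Eg(Y^*).$$

To allow larger means, we show that this bound is nonincreasing in $c=h+b$ for fixed $b$. Let $\Delta(s)=g(-b)-g(s-b)\ge0$. The bound equals
$$g(-b)-\frac{c^2}{1+c^2}\,\Delta(c+1/c)=g(-b)-c\,\frac{\Delta(c+1/c)}{c+1/c}.$$
The first form is nonincreasing for $c\ge1$, because $\Delta$ is nondecreasing. The second is nonincreasing for $c\le1$, because $\Delta(s)/s$ is nonincreasing. □

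**Proof of Theorem 1.** As $\theta$ varies, $(w_-,w_+)=(w-b\theta,w+a\theta)$ runs over the line $qw_-+(1-q)w_+=w$. It follows that $\mathcal Bf$ is convex and nonincreasing, with the same domain as $f$.

For $y>0$, the quantity $(\mathcal Bf)(w)+yw$ is the infimum over that line of
$$p\,[f(w_-)+yz_-w_-]+(1-p)\,[f(w_+)+yz_+w_+].$$
This function on $\mathbb R^2$ has compact sublevel sets and the unique minimizer $(I_f(yz_-),I_f(yz_+))$. Hence the infimum in (3) is attained, $\mathcal Bf$ is lower semicontinuous, and $(\mathcal Bf)(w)+yw$ has the unique minimizer
$$I_{\mathcal Bf}(y)=q\,I_f(yz_-)+(1-q)\,I_f(yz_+). \tag{6}$$
The right side is convex in $y$, so $\mathcal Bf$ is prudent by Lemma 1. At $w=I_{\mathcal Bf}(y)$, the minimizer in (3) is
$$\theta=\frac{I_f(yz_+)-I_f(yz_-)}{a+b}\ge0. \tag{7}$$

For any $w$ in the domain and $\theta<0$, Jensen's inequality gives $\mathbb Ef(w+\theta Y^*)\ge f(w+\theta h)\ge f(w)$. So a nonnegative minimizer always exists. Lemma 2 with $g(y)=f(w+\theta y)$ gives the left inequality in (4). By (1) and the conditional Jensen inequality, the right side of (4) is at least $\mathbb Ef(w+(x^\top\Gamma u)Y^*)\ge(\mathcal Bf)(w)$. □

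For smooth losses, convexity of $-f'$ is necessary for this saddle point.

**Proposition 2.** *Let $f$ be a loss of class $C^3$ on $(F,\infty)$, with $f'<0<f''$. If $f'''(w_0)>0$ at some $w_0$, then for some one-asset model satisfying (S) and some $w>F$,*
$$\inf_\theta\sup_{P\in\mathcal P}\mathbb E_Pf(w+\theta Y)>(\mathcal Bf)(w).$$

**Proof.** For small $\delta>0$, define $h\in(0,1)$ by
$$\frac{1+h}{1-h}=\frac{f'(w_0-\delta)}{f'(w_0+\delta)}.$$
Take $b=1-h$, $\Gamma=1$, $\epsilon=0$, $\mu_{\rm nom}=R+h$, $S=[R-b,\infty)$ and $w=w_0-\delta h$. Then $Y^*=h\pm1$ with equal probabilities. The first-order condition shows that $\theta=\delta$ is the unique minimizer in (3).

The law under which $Y-h$ equals $-1/2$ or $2$, with probabilities $4/5$ and $1/5$, also belongs to $\mathcal P$. At $\theta=\delta$, Taylor's formula shows that its expected loss exceeds $(\mathcal Bf)(w)$ by $f'''(w_0)\delta^3/4+o(\delta^3)$. Fix $\delta$ so that this is positive. By continuity, this law gives a uniform positive gap for $\theta$ near $\delta$. By convexity, $Y^*$ gives one for all other $\theta$. □

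## 3. A multi-period portfolio rule with a wealth floor

Consider $T$ periods. All data except $R$ may depend on the period $t$. A *market* is a law of $(\xi_1,\dots,\xi_T)$ under which the conditional law of each $\xi_t$, given the past, lies in $\mathcal P_t$. A *policy* chooses the risky positions $x_t$ as Borel functions of past returns.

If $W_t$ is the wealth, its forward value $X_t=R^{T-t}W_t$ satisfies
$$X_t=X_{t-1}+R^{T-t}x_t^\top(\xi_t-R\mathbf e).$$
We allow a loss $f_t$ at every date, since Section 4 needs this. The adjustable robust problem is the recursion $V_T=f_T$,
$$V_{t-1}(w)=f_{t-1}(w)+\inf_x\sup_{P\in\mathcal P_t}\mathbb E_PV_t\big(w+R^{T-t}x^\top(\xi-R\mathbf e)\big).$$
From now on $P^*$ denotes the market $P_1^*\otimes\dots\otimes P_T^*$.

**Theorem 2.** *Assume (S) in each period. Let $f_T$ be prudent, and let every other $f_t$ be prudent or zero. Then each $V_t$ is prudent, and $V_{t-1}=f_{t-1}+\mathcal B_tV_t$. An optimal rule is*
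$$x_t^*=R^{t-T}\theta_t(X_{t-1})\,u_t,$$
*where $\theta_t(w)$ is the least nonnegative minimizer in (3) for $V_t$.*

*If, moreover, all $f_t\ge0$ and $V_0(X_0)<\infty$, then the forward wealth $X^*$ of this rule satisfies*
$$\mathbb E_P\sum_{t=0}^Tf_t(X_t^*)\ \le\ V_0(X_0)\ \le\ \mathbb E^*\sum_{t=0}^Tf_t(X_t) \tag{8}$$
*for every market $P$ and the forward wealth $X$ of every policy.*

**Proof.** The first part follows from Theorem 1 by backward induction, since sums of prudent losses are prudent. The function $\theta_t$ is Borel. Indeed, $\theta_t(w)\le s$ exactly when the minimum in (3) over $[0,s]$ equals the minimum over $\mathbb R$, and both minima are lower semicontinuous in $w$.

By (4), in every market,
$$f_{t-1}(X^*_{t-1})+\mathbb E_P[V_t(X_t^*)\mid\xi_1,\dots,\xi_{t-1}]\le V_{t-1}(X^*_{t-1}).$$
Under $P^*$, the reverse inequality holds for every policy. Taking expectations and iterating gives (8). □

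Thus nature gains nothing by adapting to the past, and one market serves for all prudent losses and all initial wealths.

Now fix a target $r$ and a floor $F\in[-\infty,r)$, and put $K=r-F$. A policy is *solvent* if $X_t\ge F$ almost surely for all $t$ in every market. For $m\ge2$, let $\gamma=1/(m-1)$ and define
$$Z_t=\prod_{s=t+1}^Tz_s,\qquad G_t(\lambda)=\mathbb E^*\big[Z_t\min\{K,\lambda Z_t^\gamma\}\big]\quad(\lambda\ge0).$$
The function $G_t$ is continuous and piecewise linear. It starts at $0$, is strictly increasing while below $K$, and tends to $K$. For stationary data it is a binomial sum with $T-t+1$ terms.

**Theorem 3.** *Assume (S) in each period. Let $m\ge2$ and $F<X_0<r$. The minimum over solvent policies of $\sup_P\mathbb E_P(r-W_T)_+^m$ is*
$$\mathbb E^*\big[\min\{K,\lambda_0Z_0^\gamma\}^m\big],\qquad\text{where }G_0(\lambda_0)=r-X_0. \tag{9}$$
*No solvent policy does better in the market $P^*$. The following rule is optimal. If $F<X_{t-1}<r$, solve $G_{t-1}(\lambda)=r-X_{t-1}$ and hold*
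$$x_t^*=\frac{G_t(\lambda z_{t,-}^\gamma)-G_t(\lambda z_{t,+}^\gamma)}{R^{T-t}(a_t+b_t)}\;u_t. \tag{10}$$
*Otherwise hold only the riskless asset.*

**Proof.** Apply Theorem 2 with $f_t=0$ for $t<T$, and with $f_T(w)=(r-w)_+^m$ on $w\ge F$ and $\infty$ below $F$. Every $V_t$ has the domain of $f_T$, so the optimal rule is solvent.

We have $I_{f_T}(y)=r-\min\{K,(y/m)^\gamma\}$. Iterating (6) gives $I_{V_t}(y)=r-G_t((y/m)^\gamma)$, and (7) becomes (10). At the floor, and at or above the target, $\theta=0$ is optimal.

Under $P^*$, the rule multiplies $\lambda$ by $z_t^\gamma$ in period $t$. It therefore ends with $r-W_T=\min\{K,\lambda_0Z_0^\gamma\}$. Now (8) gives (9). □

Without a floor, (9) reduces to
$$(r-X_0)^m\prod_{t=1}^T\big(\mathbb E^*z_t^{m/(m-1)}\big)^{1-m}.$$
For $m=2$, using (2), the value and the rule are
$$\frac{(r-X_0)^2}{\prod_t(1+h_t^2)},\qquad x_t^*=\frac{(r-X_{t-1})_+\,h_t}{R^{T-t}(1+h_t^2)}\,u_t .$$
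Neither depends on the $b_t$. The rule is that of [2, Theorem 4], after cancelling a factor $(\sqrt{H_t}+\sqrt{\epsilon_t})^2$ there. It guarantees the same value with no support information, since $\mathbb E(1-\theta Y)_+^2\le(1-\theta h)^2+\theta^2$ for $\theta\ge0$. So knowing a support that satisfies (S), even together with independence of the periods, cannot improve the guarantee of that rule.

A floor, however, can be expensive. Take one risky asset with $S=[0,\infty)$, mean $1.1$ and standard deviation $0.2$, and let $R=1$ and $\epsilon=0$. Under $P^*$ the gross return is $0$ with probability $0.032$, and $25/22$ otherwise. For $W_0=1/2$, $r=1$ and $m=2$, formula (9) gives these optimal risks.

| $T$ | No floor | Floor $F=0$ |
|---|---|---|
| 10 | $0.027$ | $0.074$ |
| 50 | $3.6\times10^{-6}$ | $2.25\times10^{-3}$ |

In this example solvency means no short sales and no borrowing.

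## 4. Lower partial moments of every order with a floor: long horizons

For $m<2$ the function $(r-w)_+^m$ is not prudent, and for $m<1$ it is not convex. We show that $P^*$ is nevertheless least favourable up to a constant factor.

Let the data be the same in all periods, and let $F$ be finite. As $T$ varies, keep the funding ratio
$$\omega=\frac{R^TW_0-F}{r-F}\in(0,1)$$
fixed. Define
$$v_T^{(m)}=\inf_{\text{solvent policies}}\ \sup_{\text{markets }P}\ \mathbb E_P\Big(\frac{r-W_T}{r-F}\Big)_+^m,$$
where for $m=0$ the expectation means $P(W_T<r)$. Put
$$\Lambda=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad \sigma=\sqrt{q(1-q)}\,\log\frac{z_-}{z_+},$$
$$s_T=T\Lambda+\sigma\sqrt T\,\Phi^{-1}(\omega),\qquad \beta_T=T^{-1/2}e^{-s_T}.$$

**Theorem 4.** *Assume (S), stationary data, a finite floor and a fixed $\omega\in(0,1)$. For each $m\ge0$ there are $C_1,C_2>0$, depending only on $h,b,\omega,m$, such that for all large $T$*
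$$C_1\beta_T\le v_T^{(m)}\le C_2\beta_T .$$
*The lower bound holds in the market $P^*$. For each such $T$, one policy attains the upper bound for all $m$.*

**Proof.** Translating and scaling $X$, we may take $F=0$, $r=1$ and $X_0=\omega$. The letter $C$ denotes constants depending only on $h,b,\omega,m$.

*Step 1: random walk estimates.* Let $L_t=\sum_{j\le t}\log z_j$ and $dQ=e^{L_T}dP^*$. By (1) and (2), every forward wealth process is a $Q$-martingale. Under $Q$, the increments of $L$ are bounded, independent and identically distributed, with mean $\Lambda$ and variance $\sigma^2$.

By the Berry–Esseen theorem, the distribution function of $(L_t-t\Lambda)/(\sigma\sqrt t)$ under $Q$ is uniformly within $C/\sqrt t$ of $\Phi$. Hence, for all real $s$ and all $t\ge0$,
$$Q(s\le L_t\le s+1)\le C/\sqrt{t+1}. \tag{11}$$
Summing over unit intervals gives, with $\gamma=1/(m-1)$ when $m\ge2$,
$$P^*(L_t\ge s)=\mathbb E_Q[e^{-L_t};L_t\ge s]\le\frac{Ce^{-s}}{\sqrt{t+1}},\qquad \mathbb E_Q[e^{\gamma L_T};L_T<s]\le\frac{Ce^{\gamma s}}{\sqrt T}. \tag{12}$$
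Since $\Phi'>0$, the Berry–Esseen theorem also shows that for each constant $B$ there is a constant $M$ such that, for large $T$,
$$Q(L_T\ge s_T-M)\ge1-\omega+\frac B{\sqrt T},\qquad Q(L_T\ge s_T+M)\le1-\omega-\frac B{\sqrt T}. \tag{13}$$

*Step 2: the lower bound.* For a solvent policy let $D=(1-X_T)_+$. Then $0\le D\le1$ and $\mathbb E_QD\ge1-\omega$. Since $D^m\ge D^2$ for $m<2$, it suffices to treat $m\ge2$.

Take $B=1$ in (13) and set $s=s_T+M$. Then $\mathbb E_Q[D;L_T<s]\ge T^{-1/2}$. Hölder's inequality and (12) give
$$T^{-m/2}\le\big(\mathbb E^*[De^{L_T};L_T<s]\big)^m\le\mathbb E^*[D^m]\,\big(\mathbb E_Q[e^{\gamma L_T};L_T<s]\big)^{m-1}\le C\,\mathbb E^*[D^m]\,e^{s}\,T^{-(m-1)/2}.$$
Thus $\mathbb E^*D^m\ge C_1\beta_T$.

For the upper bound it suffices, since $D\le1$, to find a solvent policy with $P(X_T<1)\le C\beta_T$ in every market. We combine two rules from Theorem 2. One approaches the target, and the other finishes by aiming slightly above it.

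Both are analysed by the following observation. Let $\psi\ge0$ be a function of $Y_1,\dots,Y_T$ with $\mathbb E_Q\psi\le X_0$. Under $Q$ the $Y_t$ are independent, two-valued and centred. So $\psi_t=\mathbb E_Q[\psi\mid Y_1,\dots,Y_t]$ is, in the market $P^*$, the forward wealth of a policy holding multiples of $u$. Losses are nonincreasing, so for nonnegative losses as in Theorem 2, (8) gives
$$\mathbb E_P\sum_tf_t(X_t^*)\le\mathbb E^*\sum_tf_t(\psi_t)\quad\text{in every market }P. \tag{14}$$

*Step 3: the finishing rule.* By Cramér's theorem, $k^{-1}\log Q(L_k\ge k(\Lambda+s))\to-J(s)$ for small $s>0$, where $J(s)=O(s^2)$. Fix a small $\eta>0$ with $J(6\eta)<\eta$, and put
$$\tau_k=e^{-\eta k},\qquad A_k=\{L_k\ge k(\Lambda+6\eta)\}.$$
Then $P^*(A_k)\le e^{-k(\Lambda+6\eta)}$, and there is $k_0$ such that $Q(A_k)\ge2\tau_k$ for $k\ge k_0$.

Suppose that $k\ge k_0$ periods remain and the forward wealth is at least $1-\tau_k$. Use the optimal rule for the terminal loss $\tau_k^{-2}(1+\tau_k-w)_+^2$ with floor $0$. This loss is prudent and exceeds $1$ for $w<1$. In this $k$-period problem, the payoff $\psi=(1+\tau_k)\mathbf 1_{A_k^c}$ satisfies
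$$\mathbb E_Q\psi\le(1+\tau_k)(1-2\tau_k)\le1-\tau_k.$$
By (14), in every market the conditional probability of ending below $1$ is at most $4\tau_k^{-2}P^*(A_k)$, and hence at most
$$Ce^{-k(\Lambda+4\eta)}. \tag{15}$$
For $k<k_0$, hold only the riskless asset. The bound (15) then remains valid after enlarging $C$.

*Step 4: the approaching rule.* Let $\alpha_k=e^{-k(\Lambda+2\eta)}$. Let $X^*$ be the optimal wealth for the losses $f_{T-k}(w)=\alpha_k(1-w)_+^2$, $0\le k\le T$, each with floor $0$. We claim that for large $T$, in every market,
$$\sum_{k=0}^T\alpha_k\,\mathbb E_P(1-X^*_{T-k})_+^2\le C\beta_T. \tag{16}$$

For real $s$, consider the event
$$\Omega_s=\{L_{T-k}\ge s-k(\Lambda+\eta)\ \text{ for all }0\le k\le T\}.$$
If $L_T\ge s$ but $\Omega_s$ fails, then for some $k\ge1$ we have both
$$L_T-L_{T-k}>k(\Lambda+\eta)\qquad\text{and}\qquad s-k\log z_-\le L_{T-k}\le s.$$
These two events are independent under $Q$. By Hoeffding's inequality, the first has probability at most $e^{-\nu k}$, where $\nu=2\eta^2/\log^2(z_-/z_+)$. By (11), the second has probability at most $C(k+1)/\sqrt{T-k+1}$.

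Sum over $k$, using $T\le(k+1)(T-k+1)$. This gives
$$Q(\Omega_s)\ge Q(L_T\ge s)-B/\sqrt T,$$
with $B$ independent of $s$ and $T$. Take $M$ from (13) for this $B$, and set $s=s_T-M$. Then $Q(\Omega_s)\ge1-\omega$, so $\psi=\mathbf 1_{\Omega_s^c}$ satisfies $\mathbb E_Q\psi\le\omega$.

The deficit $1-\psi_{T-k}$ lies in $[0,1]$ and vanishes unless $L_{T-k}\ge s-k(\Lambda+\eta)$. By (12),
$$\alpha_k\,\mathbb E^*(1-\psi_{T-k})^2\le\frac{Ce^{-s}e^{-\eta k}}{\sqrt{T-k+1}}\le C\beta_T\sqrt{k+1}\;e^{-\eta k}.$$
Summing over $k$ and applying (14) proves (16).

*Step 5: switching.* Follow the approaching rule until the first time $T-k$ at which $X^*_{T-k}\ge1-\tau_k$, and then use the finishing rule. This policy is solvent. The switch occurs by time $T$, because $\tau_0=1$. For large $T$ it does not occur at time $0$.

A switch at time $T-k$ requires $1-X^*_{T-k-1}>\tau_{k+1}$. Markov's inequality and (15) therefore give, in every market,
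$$P(X_T<1)\le C\sum_{k=0}^{T-1}e^{-k(\Lambda+4\eta)}\,\tau_{k+1}^{-2}\;\mathbb E_P(1-X^*_{T-k-1})_+^2 .$$
The coefficient $e^{-k(\Lambda+4\eta)}\tau_{k+1}^{-2}$ equals $e^{\Lambda+4\eta}\alpha_{k+1}$. So (16) gives $P(X_T<1)\le C\beta_T$. □

Theorem 4 shows how much of the guarantee of the rule in [2] a solvent investor can keep. By Jensen's inequality and (2),
$$\Lambda=\mathbb E_Q\log z<\log\mathbb E_Qz=\log(1+h^2).$$
The exponent $\Lambda$ does not depend on $\omega$. A credit line equal to any fixed multiple of the initial deficit therefore causes the same loss of exponent.

For fixed $b$ and $h\to0$, we have $\Lambda=\mathbb E^*[z\log z]=h^2/2+O(h^3)$, so asymptotically half of the exponent is lost. For fixed $h$ and $b\to\infty$, we have $\Lambda\sim(h\log b)/b$, so almost all of it is lost. In the example of Section 3, the exponent falls from $0.223$ to $0.075$.

## 5. Conclusion

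Under Assumption (S), one market with a two-valued tangency return is least favourable for every prudent investor. It shows that the rule of Pınar and Paç remains optimal when such support information is added, and it gives the exact rule with a floor for all orders $m\ge2$. For stationary data and a fixed funding ratio, a floor lowers the decay exponent of the squared semi-deviation from $\log(1+h^2)$ to $\Lambda$. All lower partial moments then have the same order of magnitude.

Two questions remain. For $m<2$ we have found the optimal risk with a floor only up to a constant factor. Also, our upper bounds use only $Y\ge-b$, whereas the lower bounds need the law $P^*$. Supports for which no such law exists are not settled here.
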